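# ROOT-$n$ INFERENCE FOR MANY COEFFICIENTS OF A MULTIVARIATE REGRESSION UNDER GROSS-ERROR CONTAMINATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Under a fixed fraction of gross errors, a valid confidence interval for one regression coefficient cannot shrink to a point. We show that this obstacle disappears for the coefficients taken together once they sufficiently outnumber the observations. Consider $n$ cases, $p=o(n)$ carriers and $q$ responses, with $pq/(n\lambda)\to\infty$, where $\lambda$ measures dependence between the responses. The regular cases have a well-conditioned design, and their errors are Lipschitz images of normal vectors with unknown case and response scales. An unknown fraction of the cases, bounded away from one half, may take any values that do not depend on the regular errors. We construct weights for which the studentized errors of weighted least squares have an asymptotically standard normal empirical distribution, independent of the true coefficients. The usual intervals then have asymptotically exact average coverage. For all but a vanishing fraction of the responses, their average length is asymptotically at most that of an oracle who knows the outliers and the case scales. If $pq/(n\lambda)\to0$, average coverage at root-$n$ length is impossible in general. The construction takes exponential time.

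*Key words and phrases:* Average coverage, contamination bias, false discovery proportion, oracle efficiency, robust inference.

## 1. Introduction

A multivariate regression $\mathbf y=\mathcal B^t\mathbf x+\boldsymbol\epsilon$ with $p$ carriers and $q$ responses has $pq$ coefficients. We want confidence intervals for them from $n$ cases, some of which are outliers. Van Aelst and Willems (2005) studied S-estimators in this model and adapted the fast bootstrap of Salibian-Barrera and Zamar (2002) to them. They judged the intervals by the percentage containing the true value, pooled over coefficients. This percentage was close to nominal for the outliers they simulated. They cautioned, however, that the intervals ignore contamination bias and might fail for other outliers. We ask whether some procedure keeps the pooled percentage at its nominal level whatever values the outliers take.

Existing results are discouraging. Kudraszow and Maronna (2011) and Centofanti et al. (2026) developed further robust methods for this model. For one response, Omelka and Salibian-Barrera (2010) proved asymptotic normality uniformly over contamination neighborhoods, but centered at the biased value of the functional. Adrover et al. (2004) covered the true parameter by adding a bias bound, so their intervals do not shrink to a point. If the contamination fraction $\varepsilon$ is unknown, a valid interval for a normal mean needs length of order $(\log n)^{-1/2}$ even on clean data (Luo and Gao (2026)). Diakonikolas et al. (2026) obtained the corresponding result for confidence sets when $n$ exceeds a multiple of the dimension.

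There is one reason for hope. Gao (2020) showed that the sum of squared errors over all coefficients can be of order $pq/n+\varepsilon^2$, so that the bias is shared among them. His theorem requires $pq/n$ to be small. Moreover, a bound on this sum says nothing about the shape of the error distribution, on which coverage depends.

We work in the opposite regime, where $pq/n$ is large. This can happen even when $p+q=o(n)$, which has no counterpart in univariate regression. Under the conditions of Section 2, we find a weighted least squares fit whose $t$-statistics behave collectively as they would without outliers. Its intervals use the normal quantile and the textbook standard error, with no allowance for bias. The weights also adapt to heavy tails, including multivariate Student errors. Apart from the boundary case $pq\asymp n\lambda$, the result determines when root-$n$ intervals with average coverage exist for the class of errors considered.

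Several ingredients are borrowed. Average coverage goes back to Wahba (1983); see also Armstrong et al. (2022). Retaining a sample all of whose large subsamples look regular is related to the adequacy principle of Davies (1995) and the resilience of Steinhardt et al. (2018). The closest technical precedent is Canonne et al. (2023). For testing a normal mean, they used second-moment checks on all subsets, together with the near orthogonality of regular errors and independently chosen outliers. Our contribution is a check on the whole distribution of deletion effects. By a deconvolution based on the covariance identity of Hausman (1978), this check determines the distribution of the unobservable estimation errors.

Section 2 defines the weights and states the main theorem. Section 3 compares the standard errors with those of an oracle. Section 4 derives intervals and tests, and gives lower bounds. Examples follow in Section 5 and remarks in Section 6. All proofs are in the Appendix.

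## 2. Definitions and Robustness Properties

We observe $(\mathbf x_i,\mathbf y_i)\in\mathbb R^{p+q}$, $i=1,\ldots,n$. The cases in an unknown set $G$ are regular:
$$y_{ik}=(\mathcal B^t\mathbf x_i)_k+s_i\sigma_ke_{ik},\qquad i\in G,\quad k=1,\ldots,q. \tag{2.1}$$
Only the $e_{ik}$ are random. The set $G$, all carriers, the scales $s_i,\sigma_k>0$ and the responses outside $G$ are fixed. The outliers may therefore depend on $\mathcal B$, on the design and on each other, and may be leverage points of any size. By conditioning, this covers the gross-error model of Huber (1964).

Write $M_A=\sum_{i\in A}\mathbf x_i\mathbf x_i^t$, and let $\preceq$ be the positive semidefinite order. Fix $0<\eta<1$ and an integer $K\ge2$. Everything else may vary with $n$. We assume the following.

**A1.** $|G|\ge(1+\eta)n/2$.

**A2.** For $i\in G$, $1\le s_i^2\le K$ and $\mathbf e_i=F(\mathbf g_i)$. Here the $\mathbf g_i$ are independent standard normal vectors and $F$ is an unknown $\sqrt\lambda$-Lipschitz map. Moreover, $Ee_{ik}=0$, $Ee_{ik}^2=1$ and $Ee_{ik}^4\le K$.

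**A3.** $M_G$ is nonsingular, and $M_G\preceq KM_A$ whenever $A\subset G$ and $|A|\ge\eta n$. For $i\in G$, $\mathbf x_i^tM_G^{-1}\mathbf x_i\le Kp/n$. The correlation matrix corresponding to $M_G^{-1}$ has eigenvalues at most $K$.

**A4.** $p/n+\lambda n/(pq)\le r_n$, where $r_n\to0$.

For normal errors, $\lambda$ can be taken as the largest eigenvalue of their correlation matrix. Skewed and bounded errors are also allowed. Cases with extreme scale or leverage can be counted among the outliers, which is how unbounded scales are treated in Section 5. The procedure uses only $K$, $\eta$ and $r_n$.

Put $\delta=1/\log(1/r_n)$ and $N=\lceil\delta^{-4}\rceil$. A *weight vector* $w$ has entries that are either zero or multiples of $1/N$ in $[1/K,1]$. Let $S(w)$ be its support and $M_w=\sum_iw_i\mathbf x_i\mathbf x_i^t$. The weighted least squares fit is $\widehat{\mathcal B}_w=M_w^{-1}\sum_iw_i\mathbf x_i\mathbf y_i^t$, with residuals $r_{w,ik}$. Its usual standard errors are
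$$\mathrm{se}_{w,jk}=m_{w,j}\hat\sigma_{w,k},\qquad m_{w,j}^2=(M_w^{-1})_{jj},\qquad \hat\sigma_{w,k}^2=\frac{\sum_iw_ir_{w,ik}^2}{|S(w)|-p}.$$
We read $0/0$ as $0$, and a nonzero number divided by $0$ as $\pm\infty$.

For $A\subset S(w)$, let $w^A$ be $w$ with the entries outside $A$ set to zero. We compare the two fits through
$$T_{jk}=\frac{(\widehat{\mathcal B}_w)_{jk}}{\mathrm{se}_{w,jk}},\qquad U_{jk}=\frac{(\widehat{\mathcal B}_w-\widehat{\mathcal B}_{w^A})_{jk}}{\mathrm{se}_{w,jk}},\qquad \tau_j^2=\frac{m_{w^A,j}^2}{m_{w,j}^2}-1 .$$
With normal errors, correct weights and no outliers, the deletion effect $U_{jk}$ is approximately $N(0,\tau_j^2)$ and independent of $T_{jk}$. We also use the residual distances $d_i\ge0$ given by
$$d_i^2=\operatorname*{ave}_k\,w_ir_{w^A,ik}^2/\hat\sigma_{w^A,k}^2,\qquad i\in A.$$

The user may attach fixed labels $c_{jk}\in\{1,\ldots,K\}$ to the coefficients, for instance to separate slopes from intercepts. Let $\mathcal L(\cdot)$ denote the law obtained by drawing $(j,k)$ uniformly with the data held fixed. Let $\xi$ be an independent standard normal variable. For laws on $[-\infty,\infty]^m$, put
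$$W(\mu,\nu)=\sup_f\Big|\int f\,d\mu-\int f\,d\nu\Big|,$$
where $f$ ranges over the functions with $|f(a)-f(b)|\le\sum_l|\arctan a_l-\arctan b_l|$. This distance metrizes weak convergence on that compact space.

**Definition 1.** A weight vector $w$ is *calibrated* if $|S(w)|\ge(1+\eta)n/2$, $M_w$ is nonsingular, and every $A\subset S(w)$ with $|A|\ge\eta n$ satisfies
$$M_w\preceq K^2M_{w^A}, \tag{2.2}$$
$$\operatorname*{ave}_k\min\{1,|\hat\sigma_{w^A,k}/\hat\sigma_{w,k}-1|\}\le\delta, \tag{2.3}$$
$$\operatorname*{ave}_{i\in A}(d_i-1)^2\le\delta, \tag{2.4}$$
$$W\big(\mathcal L(c_{jk},\tau_j,T_{jk},U_{jk}),\ \mathcal L(c_{jk},\tau_j,T_{jk},\tau_j\xi)\big)\le\delta. \tag{2.5}$$

These conditions involve observable quantities only. The main result transfers them to the standardized true coefficients and estimation errors,
$$\theta_{jk}=\mathcal B_{jk}/\mathrm{se}_{w,jk},\qquad Z_{jk}=(\widehat{\mathcal B}_w-\mathcal B)_{jk}/\mathrm{se}_{w,jk}.$$

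**Theorem 1.** *Assume A1–A4. There are numbers $\gamma_n\to0$, depending only on $K$, $\eta$ and $(r_n)$, such that for all large $n$ the following holds with probability at least $1-5e^{-n}$. A calibrated weight vector exists, and every calibrated weight vector satisfies*
$$W\big(\mathcal L(c_{jk},\theta_{jk},Z_{jk}),\ \mathcal L(c_{jk},\theta_{jk},\xi)\big)\le\gamma_n. \tag{2.6}$$

The theorem does not say that the outliers are removed. Those that remain can shift the estimates by as much as the sampling error does. Calibration forces these shifts to be distributed across the coefficients like the noise that regular cases would have contributed, and the standard errors already allow for that noise. Since $\theta_{jk}$ appears in (2.6), outliers chosen with knowledge of $\mathcal B$ cannot aim their shifts at the large coefficients or at the small ones.

## 3. Efficiency

Theorem 1 holds for all calibrated weights at once, so we may choose among them. Let $\Psi$ be a function on $[0,\infty)^p$ that is nondecreasing in each argument, homogeneous of degree one, and positive at positive vectors. The main example is the average of its arguments.

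**Definition 2.** Let $w^\circ$ be the first calibrated vector in lexicographic order. Let $\hat w$ be the first calibrated vector that minimizes
$$\Psi(m_{w,1},\ldots,m_{w,p})\cdot\operatorname*{med}_k\,(\hat\sigma_{w,k}/\hat\sigma_{w^\circ,k}). \tag{3.1}$$
The *calibrated estimator* is $\widehat{\mathcal B}=\widehat{\mathcal B}_{\hat w}$, with standard errors $\mathrm{se}_{jk}=\mathrm{se}_{\hat w,jk}$. If no vector is calibrated, it is defined arbitrarily.

An oracle who knows $G$ and all the scales would use the best linear unbiased estimator based on $G$. Its standard errors are
$$\mathrm{se}^*_{jk}=\sigma_k\Big[\Big(\sum_{i\in G}s_i^{-2}\mathbf x_i\mathbf x_i^t\Big)^{-1}\Big]_{jj}^{1/2}.$$

**Theorem 2.** *Assume A1–A4. The $\gamma_n$ in Theorem 1 can be chosen so that, on the same event, all but at most $\gamma_nq$ of the responses $k$ satisfy*
$$\Psi(\mathrm{se}_{1k},\ldots,\mathrm{se}_{pk})\le(1+\gamma_n)\,\Psi(\mathrm{se}^*_{1k},\ldots,\mathrm{se}^*_{pk}),$$
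*and $0<\mathrm{se}_{jk}\le2K^{3/2}\mathrm{se}^*_{jk}$ for every $j$.*

The leading constant is one for every $\eta>0$. In this sense, protection against nearly 50% of outliers costs no first-order efficiency, whether or not outliers are present.

## 4. Robust Inference

### 4.1. Intervals and tests

We now take $w=\hat w$ and use the intervals
$$I_{jk}=\widehat{\mathcal B}_{jk}\pm\Phi^{-1}(1-\alpha/2)\,\mathrm{se}_{jk}. \tag{4.1}$$

**Corollary 1.** *Assume A1–A4. Let $J$ be the set of coefficients with a given label, and suppose that $|J|/(pq)$ is bounded away from zero. The following hold in probability, uniformly over the parameters and the outliers.*

(a) *The proportion of $(j,k)\in J$ with $\mathcal B_{jk}\in I_{jk}$ tends to $1-\alpha$.*

(b) *For fixed $z>0$, the proportion of $(j,k)\in J$ with $|T_{jk}|>z$ differs by $o(1)$ from $\operatorname{ave}_J\{\Phi(\theta_{jk}-z)+\Phi(-\theta_{jk}-z)\}$.*

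(c) *Apply the procedure of Benjamini and Hochberg (1995) at level $\alpha$ to the hypotheses $\mathcal B_{jk}=0$, $(j,k)\in J$, with $p$-values $2\Phi(-|T_{jk}|)$. If it makes $R$ rejections, of which $V$ are false, then $V\le\alpha R+o(pq)$.*

Part (a) is the coverage guarantee asked for in Section 1. Part (b) says that the normal power formula remains correct on average. By (c), the false discovery proportion is at most $\alpha+o(1)$ whenever a nonvanishing fraction of the hypotheses is rejected.

### 4.2. Lower bounds

Both the large number of coefficients and the averaging are needed. This follows from the classical two-point argument, in the form used by Chen et al. (2018).

**Theorem 3.** *Let the cases be i.i.d. from $(1-\varepsilon)P_{\mathcal B}+\varepsilon Q$, with $0<\varepsilon<1/2$. Under $P_{\mathcal B}$, suppose that $E\mathbf x\mathbf x^t=I_p$. Suppose also that the errors are normal and independent of $\mathbf x$, with unit variances and common correlation $(\lambda-1)/(q-1)$, where $1\le\lambda<q$. Only $\mathcal B$ and $Q$ are unknown.*

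(a) *Suppose that a system of intervals has expected average coverage at least $1-\alpha$ for all $\mathcal B$ and $Q$. Then, for some $\mathcal B$ and $Q$, an expected proportion of at least $1-2\alpha$ of the intervals have length at least $2\varepsilon\{\lambda/(pq)\}^{1/2}$.*

(b) *Let $\lambda=1$. Suppose that an interval covers one given coefficient with probability at least $1-\alpha$ for all $\mathcal B$ and $Q$. Then, for some $\mathcal B$ and $Q$, its length is at least $2\varepsilon$ with probability at least $1-2\alpha$.*

The correlation matrix in Theorem 3 has largest eigenvalue $\lambda$. For fixed $\varepsilon$ and $\alpha<1/2$, part (a) rules out root-$n$ lengths when $pq/(n\lambda)\to0$. Thus the ratio in A4 is the correct one, including its dependence on $\lambda$.

## 5. Examples

### 5.1. Student errors with gross errors

Let the cases be i.i.d. from $(1-\varepsilon)P+\varepsilon Q$, where $Q$ is arbitrary and $\varepsilon\le\varepsilon_0<1/2$. Under $P$, the carriers consist of an intercept and a nondegenerate normal vector. Put $\Sigma_{\mathbf x}=E\mathbf x\mathbf x^t$, and suppose that the correlation matrix corresponding to $\Sigma_{\mathbf x}^{-1}$ has bounded eigenvalues.

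The errors are independent of $\mathbf x$. They are multivariate Student with fixed degrees of freedom $\nu>0$, or normal, and have scatter matrix $\Sigma$. Let $\lambda$ bound the eigenvalues of the correlation matrix corresponding to $\Sigma$.

**Corollary 2.** *In this model assume A4, and let $\gamma>0$. There are $\eta$ and $K$, not depending on $n$, $\varepsilon$ or $Q$, for which the conclusions of Corollary 1 hold. Moreover, with probability tending to one, all but $o(q)$ responses $k$ satisfy*
$$\operatorname*{ave}_j\mathrm{se}_{jk}\le(1+\gamma)\operatorname*{ave}_j\Big\{\frac{\Sigma_{kk}(\Sigma_{\mathbf x}^{-1})_{jj}}{(1-\varepsilon)n}\Big\}^{1/2}, \tag{5.1}$$
*when $\Psi$ is the average.*

Cauchy errors are included. For $\nu>2$, least squares on the uncontaminated cases has asymptotic variance $\nu/(\nu-2)$ times the quantity in braces. For $\nu=3$, the bound therefore corresponds to a relative efficiency arbitrarily close to 3. For comparison, Van Aelst and Willems (2005, Table 3.1) report 2.346 and 2.620 for biweight S-estimators at $q=50$, without contamination.

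### 5.2. Outliers with ordinary residual distances

With bounded $\lambda$, A4 allows a fixed number of carriers and $q/n\to\infty$. It also allows $p$ and $q$ both of order $n^{3/5}$. In the latter case take $\Sigma_{\mathbf x}=I_p$ and normal errors with $\Sigma=I_q$. Let the outliers follow the same model with every coefficient increased by $Ln^{-1/2}$.

At the true parameter, the expected squared residual distance of an outlier exceeds that of a regular case by $L^2pq/n$. This is negligible compared with the standard deviation $\sqrt{2q}$ of that distance, so the quantities on which S-estimators base their weights hardly respond. Yet least squares has bias $\varepsilon Ln^{-1/2}$ in every coefficient, which is $\varepsilon L$ standard errors. By Corollary 2, the intervals (4.1) keep their average coverage for every $L$.

## 6. Remarks

The results are asymptotic, and the search in Definition 2 takes exponential time. We do not provide a practical algorithm, and we do not settle the case in which $pq/(n\lambda)$ has a finite positive limit. Nothing is claimed about an individual coefficient: a vanishing fraction of the intervals may be arbitrarily wrong.

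Outliers that are arbitrary functions of the regular errors are not covered, although limited dependence is. Suppose that the contamination is selected, after the errors have been seen, from a fixed list of at most $2^n$ configurations satisfying A1–A3. Then Theorems 1 and 2 hold with failure probability at most $5(2/e)^n$, by a union bound. For example, the choice of which cases are overwritten by preassigned values may depend on the errors.

The procedure is equivariant under rescaling of individual carriers and responses, but it is not affine equivariant. Deleting $T_{jk}$ from (2.5) makes it regression equivariant. The same proofs then give all the results, except that $\theta_{jk}$ must be deleted from (2.6) and Corollary 1(b) is lost.

## Appendix. Proofs

### A.1. Preliminaries

Throughout, $n$ is large, and $C,c$ are positive constants depending only on $K$ and $\eta$. We write $\zeta$ for any quantity bounded by $Cr_n^c$, so that $\zeta=o(\delta^m)$ for every $m$. By rescaling we take $\sigma_k=1$. Note that A4 gives $1/n\le r_n$ and $\lambda/q\le r_n^2$.

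Let $\phi$ be a function of the array $(e_{ik})_{i\in G}$ that is $L$-Lipschitz in the Frobenius norm $\|\cdot\|_F$. By A2, the Gaussian concentration and Poincaré inequalities (Boucheron et al. (2013)) give
$$P(\phi>E\phi+L\sqrt{2\lambda u})\le e^{-u},\qquad \operatorname{Var}\phi\le\lambda L^2. \tag{A.1}$$

Call $w$ *admissible* if it meets the requirements of Definition 1 other than (2.3)–(2.5). This property is not random. For such $w$ put $H=S(w)\cap G$, so that $|H|\ge\eta n$ by A1. An *admissible pair* $(w,A)$ has $w$ admissible, $A\subset H$ and $|A|\ge\eta n$. By A3 and (2.2),
$$K^{-2}M_G\preceq M_{w^A}\preceq M_{w^H}\preceq M_w\preceq K^2M_G,\qquad 0\le\tau_j\le K. \tag{A.2}$$

There are at most $(2N+2)^n$ admissible pairs. Put $u_n=n\log(2N+2)+n$. If $L\le C(pq)^{-1/2}$, then A4 gives $L\sqrt{2\lambda u_n}\le\zeta$. This is the step that needs many coefficients.

Fix an admissible pair and write $m_j=m_{w,j}$. For $i\in H$ put $D_i=w_is_i^2\in[1/K,K]$, and define
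$$D_A=\operatorname*{ave}_{i\in A}D_i,\qquad D=D_H,\qquad \Delta=\operatorname*{ave}_{i\in H}|D_i/D-1|.$$
Let $\tilde\theta_{jk}$, $\tilde Z_{jk}$ and $\tilde Y_{jk}$ be the $(j,k)$ entries of $\mathcal B$, $\widehat{\mathcal B}_w-\mathcal B$ and $\widehat{\mathcal B}_{w^A}-\mathcal B$, divided by $m_j\sqrt D$. Then
$$\tilde Z_{jk}=v_{jk}+\sum_{i\in H}a_{ji}\sqrt{D_i/D}\,e_{ik},\qquad \tilde Y_{jk}=\sum_{i\in H}b_{ji}\sqrt{D_i/D}\,e_{ik}.$$
Here $v_{jk}$ is the nonrandom contribution of the outliers, and
$$a_{ji}=\sqrt{w_i}\,(M_w^{-1}\mathbf x_i)_j/m_j,\qquad b_{ji}=1_A(i)\sqrt{w_i}\,(M_{w^A}^{-1}\mathbf x_i)_j/m_j .$$
Direct multiplication gives
$$\kappa_j:=\sum_ia_{ji}^2=\frac{(M_w^{-1}M_{w^H}M_w^{-1})_{jj}}{m_j^2}\le1,\qquad\sum_ia_{ji}b_{ji}=1,\qquad\sum_ib_{ji}^2=1+\tau_j^2. \tag{A.3}$$

Let $\Lambda=\operatorname{diag}(m_j)$. By (A.2) and the last part of A3, both $\Lambda^{-1}M_w^{-1}\Lambda^{-1}$ and $\Lambda^{-1}M_{w^A}^{-1}\Lambda^{-1}$ have operator norm at most $K^5$. The first dominates $aa^t$, and the second equals $bb^t$. Together with the leverage bound in A3, this yields
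$$\|a\|_{\rm op}+\|b\|_{\rm op}\le C,\qquad\sum_j(a_{ji}^2+b_{ji}^2)\le Cp/n\quad(i\in H). \tag{A.4}$$

Define
$$\mu=\mathcal L(c_{jk},\tau_j,\tilde\theta_{jk},\tilde Z_{jk},\tilde\theta_{jk}+\tilde Z_{jk},\tilde Z_{jk}-\tilde Y_{jk}).$$
Let $\mu^\circ$ be the nonrandom law obtained when, given $(j,k)$, the pair $(\tilde Z_{jk},\tilde Y_{jk})$ is replaced by a vector with distribution
$$N\left(\begin{pmatrix}v_{jk}\\0\end{pmatrix},\begin{pmatrix}\kappa_j&1\\1&1+\tau_j^2\end{pmatrix}\right). \tag{A.5}$$

Finally, let $\hat\mu=\mathcal L(c_{jk},\tau_j,\theta_{jk},Z_{jk},T_{jk},U_{jk})$. It differs from $\mu$ only in using $\hat\sigma_{w,k}$ in place of $\sqrt D$. Since $|\arctan(x/y)-\arctan x|\le C\min\{1,|y-1|\}$ for $y\ge0$,
$$W(\hat\mu,\mu)\le C\operatorname*{ave}_k\min\{1,|\hat\sigma_{w,k}/\sqrt D-1|\}. \tag{A.6}$$

### A.2. A uniform law of large numbers

**Lemma 1.** *With probability at least $1-5e^{-n}$, every admissible pair satisfies*
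$$\operatorname*{ave}_k\big(\hat\sigma_{w^A,k}/\sqrt{D_A}-1\big)^2\le\zeta, \tag{A.7}$$
$$\operatorname*{ave}_{i\in A}\big(d_i-\sqrt{D_i/D_A}\big)^2\le\zeta, \tag{A.8}$$
$$W(\mu,\mu^\circ)\le\zeta+C\Delta^{1/2}. \tag{A.9}$$

**Proof.** *Residuals.* Let $X$ be the $|A|\times q$ matrix with entries $\sqrt{D_i/D_A}\,e_{ik}$. The matrix $R$ with entries $\sqrt{w_i/D_A}\,r_{w^A,ik}$ equals $(I-\Pi)X$, where $\Pi$ is a nonrandom orthogonal projection of rank $p$. Define nonnegative $\phi_1,\phi_2,\phi_3$ by
$$\phi_1^2=\frac{\|\Pi X\|_F^2}{|A|q},\qquad\phi_2^2=\operatorname*{ave}_k\Big(\frac{\|X_{\cdot k}\|}{\sqrt{|A|}}-1\Big)^2,\qquad\phi_3^2=\operatorname*{ave}_{i\in A}\Big(\frac{\|X_{i\cdot}\|}{\sqrt q}-\sqrt{D_i/D_A}\Big)^2 .$$
Each is a $C(nq)^{-1/2}$-Lipschitz function of the errors.

We have $E\phi_1^2\le Cp/n$. The inequality $(x-1)^2\le(x^2-1)^2$ for $x\ge0$ and the fourth moment bound give $E\phi_2^2\le C/n$. Since $E\|\mathbf e_i\|^2=q$, (A.1) gives
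$$E(\|\mathbf e_i\|/\sqrt q-1)^2=2(1-E\|\mathbf e_i\|/\sqrt q)\le2\operatorname{Var}(\|\mathbf e_i\|)/q\le2\lambda/q,$$
so $E\phi_3^2\le\zeta$. Apply (A.1) with $u=u_n$ and take a union bound. With probability at least $1-3e^{-n}$, all three quantities are at most $\zeta$ for every admissible pair.

Now $\hat\sigma_{w^A,k}/\sqrt{D_A}=\|R_{\cdot k}\|/\sqrt{|A|-p}$. Thus (A.7) follows from the bounds on $\phi_1$ and $\phi_2$.

Let $\tilde R$ be obtained by rescaling each nonzero column of $R$ to length $\sqrt{|A|-p}$. By (A.7), $\|\tilde R-R\|_F^2\le\zeta nq$, and hence $\|\tilde R-X\|_F^2\le\zeta nq$. As $d_i=\|\tilde R_{i\cdot}\|/\sqrt q$, the bound on $\phi_3$ gives (A.8).

*Fluctuation of $\mu$.* Let $f$ be a test function in the definition of $W$, normalized by $f(0)=0$. By (A.4) and the Cauchy–Schwarz inequality, $\int f\,d\mu$ is a $C(pq)^{-1/2}$-Lipschitz function of the errors. The constant does not depend on $v$ or $\mathcal B$.

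The test functions on $[-\infty,\infty]^6$ have a uniform $h$-net of logarithmic size at most $Ch^{-6}$ (van der Vaart and Wellner (1996, Theorem 2.7.1)). Take $h=r_n^{1/12}$. Apply (A.1) with $u=u_n+Ch^{-6}$, with both signs, to each member of the net and each admissible pair. With probability at least $1-2e^{-n}$, all pairs satisfy
$$W(\mu,E\mu)\le2h+C\{\lambda(u_n+r_n^{-1/2})/(pq)\}^{1/2}\le\zeta .$$

*Mean of $\mu$.* For fixed $(j,k)$, the test function is a $C$-Lipschitz function of $(\tilde Z_{jk},\tilde Y_{jk})$. Convolve it with $N(0,h^2I_2)$, for a new $h>0$. This changes it by at most $Ch$. The smoothed function has second derivatives bounded by $C/h$ and third derivatives bounded by $C/h^2$.

Replace the independent variables $\sqrt{D_i/D}\,e_{ik}$, $i\in H$, one at a time by independent standard normal variables. By (A.3), the resulting pair has law (A.5). By Taylor's formula, the total change in expectation, including the smoothing error, is at most
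$$Ch+\frac Ch\sum_i|D_i/D-1|\,(a_{ji}^2+b_{ji}^2)+\frac C{h^2}\sum_i(a_{ji}^2+b_{ji}^2)^{3/2}.$$
Averaging over $(j,k)$ and using (A.3) and (A.4), we obtain
$$W(E\mu,\mu^\circ)\le C\big(h+\Delta/h+\sqrt{p/n}/h^2\big).$$
The choice $h=\Delta^{1/2}+r_n^{1/6}$ proves (A.9). $\square$

### A.3. Deconvolution

In the next lemma, $\mathcal L$ denotes the ordinary law of a random vector.

**Lemma 2.** *Let $(c,\tau,\kappa,\theta,v)$ be a random vector with real entries, where $c\in\{1,\ldots,K\}$, $0\le\tau\le K$ and $(1+\tau^2)^{-1}\le\kappa\le1$. Given this vector, let $(Z,Y)$ be normal with means $(v,0)$, variances $\kappa$ and $1+\tau^2$, and covariance $1$. Put $T=\theta+Z$ and $U=Z-Y$. There is a nondecreasing function $\omega$, depending only on $K$ and with $\omega(x)\to0$ as $x\to0$, such that*
$$W\big(\mathcal L(c,\theta,Z),\mathcal L(c,\theta,\xi)\big)\le\omega\Big(W\big(\mathcal L(c,\tau,T,U),\mathcal L(c,\tau,T,\tau\xi)\big)\Big).$$

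**Proof.** Consider any sequence of such vectors along which the distance on the right tends to zero. It suffices to find a subsequence along which the distance on the left tends to zero.

Since $\tau\le K$, the sequence $U$ is tight. So is $v$, because $U-v$ has mean zero and bounded variance. Pass to a subsequence along which $(c,\tau,\kappa,\theta,v)$ converges in law, allowing $\theta=\pm\infty$ in the limit. The conditional normal law is continuous in its parameters, and addition is continuous on $[-\infty,\infty]\times\mathbb R$. Hence the limit has the same structure, and in it $U$ is conditionally $N(0,\tau^2)$ given $(c,\tau,T)$. For bounded measurable $\varphi$ and real $u$, it follows that
$$E\big[\varphi(c,T)\,e^{\mathrm iuU+u^2\tau^2/2}\big]=E\varphi(c,T). \tag{A.10}$$

Let $E'$ denote expectation given $(c,\tau,\kappa,\theta,v)$. For real $s$ and $u$, the variable $(s+u)Z-uY$ has conditional variance $(s+u)^2\kappa-2u(s+u)+u^2(1+\tau^2)$. Therefore
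$$E'\big[e^{\mathrm isZ+\mathrm iuU}\big]\,e^{u^2\tau^2/2}=E'\big[e^{\mathrm i(s+u)Z}\big]\,e^{(s+u)^2/2-s^2/2}. \tag{A.11}$$
The unobservable $v$ and $\kappa$ enter both sides only through the law of $Z$.

Fix a label $l$, and let $\mathcal A=\{c=l,\ |\theta|<\infty\}=\{c=l,\ |T|<\infty\}$. Put
$$\psi(s,x)=e^{x^2/2}\,E\big[1_{\mathcal A}\,e^{\mathrm is\theta+\mathrm ixZ}\big].$$
Take $\varphi=1_{\mathcal A}e^{\mathrm isT}$ in (A.10). By (A.11), $\psi(s,s+u)=\psi(s,s)$ for all $u$. Thus $\psi(s,x)=\psi(s,0)$ for all $x$, that is,
$$E\big[1_{\mathcal A}\,e^{\mathrm is\theta+\mathrm ixZ}\big]=e^{-x^2/2}\,E\big[1_{\mathcal A}\,e^{\mathrm is\theta}\big].$$
So on $\mathcal A$, the variable $Z$ is standard normal and independent of $\theta$.

The same argument with $s=0$ applies to the events $\{c=l,\ \theta=\infty\}$ and $\{c=l,\ \theta=-\infty\}$, which are also determined by $(c,T)$. In the limit, $Z$ is therefore standard normal and independent of $(c,\theta)$. $\square$

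### A.4. Proofs of the main results

**Proof of Theorem 1.** We work on the event of Lemma 1. Let $\mathcal R$ be the map on laws that replaces the coordinate $U$ by $\tau\xi$. Since $\tau\le K$, this map is $C$-Lipschitz for $W$.

*Existence.* Put $w_i^*=\lceil N/s_i^2\rceil/N$ for $i\in G$, and $w_i^*=0$ otherwise. For $A\subset G$ with $|A|\ge\eta n$,
$$M_{w^*}\preceq M_G\preceq KM_A\preceq K^2M_{w^{*A}}.$$
Thus $w^*$ is admissible, with $H=G$ and $1\le D_i\le1+K\delta^4$.

By (A.7), applied to $A$ and to $G$, the left side of (2.3) is at most $\zeta+C\delta^4$. The same bound holds for the left side of (2.4), by (A.8). Also, (A.6), (A.7) and (A.9) give $W(\hat\mu,\mu^\circ)\le\zeta+C\delta^2$.

Here $v_{jk}=0$ and $\kappa_j=1$. Under (A.5), the difference $\tilde Z-\tilde Y$ is then $N(0,\tau_j^2)$ and independent of $\tilde Z$. Hence $\mathcal R$ leaves the $(c,\tau,T,U)$ marginal of $\mu^\circ$ unchanged, and the left side of (2.5) is at most $\zeta+C\delta^2$. All these bounds are below $\delta$ for large $n$, so $w^*$ is calibrated.

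*Validity.* Let $w$ be any calibrated vector, and take $A=H$. Then $(w,H)$ is an admissible pair, and $H$ is among the subsets checked in Definition 1.

By (2.4) and (A.8), $\operatorname{ave}_{i\in H}(\sqrt{D_i/D}-1)^2\le C\delta$. Hence $\Delta\le C\delta^{1/2}$. By (2.3) and (A.7),
$$\operatorname*{ave}_k\min\{1,|\hat\sigma_{w,k}/\sqrt D-1|\}\le C\delta. \tag{A.12}$$
Now (A.6) and (A.9) give $W(\hat\mu,\mu^\circ)\le C\delta^{1/4}$.

Combined with (2.5), this shows that the $(c,\tau,T,U)$ marginal of $\mu^\circ$ is within $C\delta^{1/4}$ of its image under $\mathcal R$. Lemma 2 applies to $\mu^\circ$, since (A.3) and the Cauchy–Schwarz inequality give $\kappa_j\ge(1+\tau_j^2)^{-1}$. Returning from $\mu^\circ$ to $\hat\mu$, we bound the left side of (2.6) by $C\delta^{1/4}+\omega(C\delta^{1/4})$. This tends to zero. $\square$

**Proof of Theorem 2.** Write $D(w)$ for the value of $D$ belonging to $w$, and $\Psi(m_w)$ for $\Psi(m_{w,1},\ldots,m_{w,p})$. By (A.12) and Markov's inequality, every calibrated $w$ satisfies
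$$\big|\hat\sigma_{w,k}/\sqrt{D(w)}-1\big|\le\delta^{1/2} \tag{A.13}$$
for all but a fraction $C\delta^{1/2}$ of the responses. The median in (3.1) is therefore $(1+O(\delta^{1/2}))\{D(w)/D(w^\circ)\}^{1/2}$, uniformly in $w$.

Comparing $\hat w$ with the calibrated vector $w^*$ gives
$$\Psi(m_{\hat w})\sqrt{D(\hat w)}\le(1+C\delta^{1/2})\,\Psi(m_{w^*})\sqrt{D(w^*)}.$$
We have $D(w^*)\le1+K\delta^4$. Since $w_i^*\ge s_i^{-2}$ on $G$, we also have $m_{w^*,j}\le\mathrm{se}^*_{jk}$ (recall that $\sigma_k=1$). The first assertion follows from (A.13) and the monotonicity and homogeneity of $\Psi$.

For the second, (A.2) gives $m_{\hat w,j}^2\le K^2(M_G^{-1})_{jj}\le K^2(\mathrm{se}^*_{jk})^2$. Now use $D(\hat w)\le K$ and (A.13). $\square$

**Proof of Corollary 1.** Take any sequence of configurations, and of samples in the event of Theorem 1. By (2.6), every weak limit point of $\mathcal L(c_{jk},\theta_{jk},Z_{jk})$ is the law of a vector $(c,\theta,\xi)$ in which $\xi$ is standard normal and independent of $(c,\theta)$.

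The sets $\{c=l,\ |Z|\le z\}$ and $\{c=l,\ |\theta+Z|>z\}$ are continuity sets for such a law. Also, $T_{jk}=\theta_{jk}+Z_{jk}$ whenever $\mathrm{se}_{jk}>0$, which holds for all but $o(q)$ responses. This proves (a) and (b).

By Pólya's theorem, the empirical distribution function of the $Z_{jk}$, $(j,k)\in J$, converges uniformly to $\Phi$. Each false rejection has $T_{jk}=Z_{jk}$ and $2\Phi(-|Z_{jk}|)\le\alpha R/|J|$. The number of indices in $J$ satisfying this inequality is $\alpha R+o(|J|)$, which proves (c). $\square$

**Proof of Theorem 3.** Let $\Sigma$ be the error covariance matrix. The total variation distance between $P_0$ and $P_B$ is
$$E\big[2\Phi(\|\Sigma^{-1/2}B^t\mathbf x\|/2)-1\big]\le\{\operatorname{tr}(B\Sigma^{-1}B^t)/(2\pi)\}^{1/2}.$$
For (a), let every entry of $B$ equal $2\varepsilon\{\lambda/(pq)\}^{1/2}$. The vector of ones is an eigenvector of $\Sigma$ with eigenvalue $\lambda$, so the trace is $4\varepsilon^2$. For (b), let the given entry of $B$ equal $2\varepsilon$ and let the others vanish. The trace is again $4\varepsilon^2$.

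In both cases the distance is at most $\varepsilon$. If $f_0$ and $f_B$ are densities of the two laws, then $(1-\varepsilon)\max(f_0,f_B)$ has mass at most one. Complete it to a probability distribution. That distribution lies in the contamination neighborhoods of both $P_0$ and $P_B$.

Under it, the expected proportion of intervals containing both $0$ and $B_{jk}$ is at least $1-2\alpha$ in case (a). In case (b), the given interval contains both values with probability at least $1-2\alpha$. $\square$

**Proof of Corollary 2.** Write a regular error as $s\Sigma^{1/2}\mathbf g$, where $\mathbf g$ is standard normal and $\nu s^{-2}\sim\chi^2_\nu$ is independent of it. In the normal case $s=1$. In either case $Es^{-2}=1$.

Put $\eta=(1-2\varepsilon_0)/2$. For a large constant $L$, let $G$ consist of the cases drawn from $P$ for which $L^{-1}\le s_i^2\le L$ and $\mathbf x_i^t\Sigma_{\mathbf x}^{-1}\mathbf x_i\le Lp$. A case drawn from $P$ violates these restrictions with probability at most $P(s^2\notin[1/L,L])+1/L$. Thus A1 holds with probability tending to one if $L$ is large.

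Condition on $G$, on all carriers and scales, and on the responses outside $G$. The $\mathbf g_i$, $i\in G$, remain independent standard normal vectors. Multiplying the $s_i$ by $\sqrt L$ and dividing the $\sigma_k$ by $\sqrt L$ gives A2 with $K\ge\max(3,L^2)$. This leaves $\mathrm{se}^*_{jk}$ unchanged, so we keep the original scales below.

To verify A3, use coordinates in which $\mathbf x$ consists of a one and a standard normal vector. For unit $\mathbf u$ we have $E(\mathbf u^t\mathbf x)^4\le3$, and hence
$$E[\mathbf x\mathbf x^t1\{\|\mathbf x\|^2>Lp\}]\preceq(3/L)^{1/2}I_p .$$
The summands of $M_G$ and of $\sum_Gs_i^{-2}\mathbf x_i\mathbf x_i^t$ are outer products of independent sub-Gaussian vectors, and $p=o(n)$. After division by $n$, both matrices therefore differ from their expectations by $o_P(1)$ in operator norm (Vershynin (2018, Section 4.7)).

These expectations tend to $(1-\varepsilon)I_p$ as $L\to\infty$, uniformly in $p$. For large $L$ and $K$, this gives the leverage bound in A3 and, in the original coordinates, the correlation bound. It also gives
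$$\mathrm{se}^*_{jk}\le(1+\gamma/2)\{\Sigma_{kk}(\Sigma_{\mathbf x}^{-1})_{jj}/((1-\varepsilon)n)\}^{1/2}$$
for all $j$ and $k$, with probability tending to one.

Finally, there is $h>0$ depending only on $\eta$ such that $P(|\mathbf u^t\mathbf x|\le h)\le\eta/4$ for all unit $\mathbf u$. These slabs form a class of Vapnik–Chervonenkis dimension $O(p)=o(n)$. With probability tending to one, each slab therefore contains at most $\eta n/2$ of the cases drawn from $P$. Then $M_A\succeq(h^2\eta n/2)I_p$ for every $A\subset G$ with $|A|\ge\eta n$, which completes A3 for large $K$. Corollary 1 and Theorem 2 now apply conditionally, and give the result. $\square$
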